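# How Many Certainty Levels Does a Lifted Encoding of a Markov Logic Network Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuželka, Davis and Schockaert translate a first-order Markov logic network (MLN) into a possibilistic logic theory that reproduces MAP inference for all evidence sets of at most $k$ literals. The number of formulas is bounded independently of the domain, but it can be $k^{\Theta(k)}$. We determine how far this can be improved for quantifier-free, constant-free MLNs with integer weights and no hard rules. In the worst case over such networks and over domain sizes, the number of certainty levels needed is $\Theta(k)$ with one variable per formula and $\Theta(k^3)$ with two. With $v\ge3$ variables it is $(k^{v-2}/\log^{v-1}k)^k$, up to a factor $2^{O(k)}$. For each $v\ge 3$, the lower bound holds for one fixed network on all sufficiently large domains, whatever formulas the theory uses. On that network, the known translation is optimal up to a factor $2^{O(k)}$. For two variables, we give a translation of size polynomial in $k$.

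## 1 INTRODUCTION

The weights of a Markov logic network [13] interact additively, which makes its predictions hard to explain. Kuželka, Davis and Schockaert [9] therefore proposed to rewrite an MLN as a possibilistic logic theory [5], in which formulas are simply sorted into certainty levels. Their theory agrees with maximum a posteriori (MAP) inference on short queries, given at most $k$ literals of evidence. Their *lifted transformation* (Transformation 4 in [9]) keeps one rule from each isomorphism class, so the number of rules stays bounded as the domain grows. However, there are $k^{\Theta(k)}$ isomorphism classes as soon as there is a binary predicate. Sometimes nearly all of these rules can be avoided.

**Example 1.** Consider the MLN with the single formula $1:\neg f(X,Y)$. On large domains, the lifted transformation needs a separate rule for every directed graph with $k$ edges, even after redundant rules are removed. Yet $k+1$ formulas suffice, the $j$-th stating that $f$ holds for fewer than $j$ pairs. Both claims are verified in Section 5.

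We ask whether such savings are always possible. We measure a theory by its number of certainty levels. This is a lower bound on its number of formulas, and it cannot be reduced by a more compact syntax.

Let $L(\mathcal M,k)$ be the least number of levels that suffices for $\mathcal M$ and $k$ on every finite domain, where the theory may depend on the domain. All MLNs in this paper are quantifier-free and constant-free. We call an MLN *integral* if all its weights are integers, so that it has no hard rules. Rational weights reduce to this case by scaling. For $r\ge2$ we write
$$B_r(k)=\left(\frac{k^{r-1}}{\log^r k}\right)^{k}.$$
Logarithms are binary, and constants in asymptotic notation may depend on the network.

**Theorem 1.** *Consider integral MLNs with at most $v$ variables per formula.*

1. *For $v=1$, all of them have $L(\mathcal M,k)=O(k)$, and one has $L(\mathcal M,k)\ge k$.*
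2. *For $v=2$, all of them have $L(\mathcal M,k)=O(k^3)$, and one has $L(\mathcal M,k)=\Omega(k^3)$.*
3. *For $v\ge3$, all of them have $L(\mathcal M,k)\le 2^{O(k)}B_{v-1}(k)$, and one has $L(\mathcal M,k)\ge2^{-O(k)}B_{v-1}(k)$.*

With two variables the exponent is thus at most three, however many predicates and formulas there are. A third variable raises the worst case to $k^{(1-o(1))k}$. The network in part 3 consists of equality-free clauses, and the lower bound uses only positive evidence. It does use large domains, of size $k^{\Theta(k)}$ or more, and we will see that this is unavoidable.

Section 2 fixes the notation. Section 3 treats two variables, and Section 4 treats the remaining cases. Section 5 works out two examples, and Section 6 discusses earlier work. Two auxiliary lemmas are proved in the appendix.

## 2 BACKGROUND

### 2.1 MARKOV LOGIC

An MLN $\mathcal M$ is a finite set of weighted formulas $(F,w_F)$. The formulas contain no quantifiers, constants or function symbols. They may contain equality, and every predicate has at least one argument. We speak of a *$v$-variable* MLN if no formula has more than $v$ variables. Formulas of weight $+\infty$ are *hard rules*.

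Fix a domain $\Delta$ of $n$ constants on which the hard rules are satisfiable. Let $\#F$ be the number of true groundings of $F$ in a world $\omega$. The *cost* of $\omega$ is $\infty$ if it violates a hard rule. Otherwise it is $-\sum w_F\,\#F$, summed over the formulas of finite weight.

The *penalty* $\mathit{pen}(\omega)$ is the cost of $\omega$ minus the least cost of any world. For a set $E$ of ground literals, $\mathit{pen}(E)$ is the least penalty of a model of $E$. We write $(\mathcal M,E)\vdash_{MAP}\alpha$ if $\alpha$ holds in all models of $E$ that attain this minimum.

We will specify networks through their costs. Call a function of worlds a *$v$-variable cost* if it is a fixed integer combination of counts $\#F$, each taken over a list of at most $v$ variables. A listed variable need not occur in $F$, so $n$ itself is a one-variable cost. The product of a $v$-variable cost and a $v'$-variable cost is a $(v+v')$-variable cost.

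**Lemma 1.** *For every $v$-variable cost $\Phi$ there is a $v$-variable MLN, consisting of equality-free clauses with positive integer weights, such that $\mathit{pen}=\Phi-\min\Phi$ on every domain.*

### 2.2 POSSIBILISTIC LOGIC

A possibilistic logic theory $\Theta$ is a set of pairs $(\alpha,\lambda)$, where a formula with variables stands for all its groundings. Its *levels* are the distinct weights $\lambda$. As only their order matters, we take them in $(0,1]$.

Let $\kappa(\omega)$ be the largest weight of a formula that $\omega$ violates, or $0$ if there is none. Let $\kappa(E)$ be the minimum of $\kappa$ over the models of $E$, or $1$ if $E$ is inconsistent. We write $(\Theta,E)\vdash_{poss}\alpha$ if $\alpha$ holds in all models of $E$ that attain this minimum. This is the semantic form of the inference relation in [9].

We call $\Theta$ a *$k$-encoding* of $\mathcal M$ on $\Delta$ if
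$$(\mathcal M,E)\vdash_{MAP}\bigvee C\quad\text{iff}\quad(\Theta,E)\vdash_{poss}\bigvee C$$
for all sets of literals $E$ and $C\neq\emptyset$ with $|E|+|C|\le k+1$ and $\mathit{pen}(E)<\infty$. This is the guarantee of Proposition 3 in [9]. Formally, $L(\mathcal M,k)$ is the maximum over $\Delta$ of the least number of levels of a $k$-encoding.

Our lower bounds need less. We call $\Theta$ *$k$-complete* if it derives every literal that MAP inference derives from at most $k$ literals. Such a theory may also draw incorrect conclusions, and it may use auxiliary atoms.

**Lemma 2.** *Let $E_0,\dots,E_N$ be sets of literals of finite penalty. Suppose that for each $i\ge1$ we can write $E_{i-1}=H\cup\{x\}$ and $E_i=H\cup\{y\}$, where $|H|\le k$ and $(\mathcal M,H)\vdash_{MAP}x\wedge\neg y$. Then every $k$-complete theory has at least $N$ levels.*

*Proof.* The $\kappa$-minimal models of $H$ satisfy $x$ and falsify $y$. Hence $\kappa(E_{i-1})=\kappa(H)<\kappa(E_i)$, and $\kappa$ takes at least $N$ positive values. ∎

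In particular, the lemma applies if the $E_i$ have at most $k$ literals, their penalties strictly increase, and consecutive sets differ in the sign of one literal.

For the upper bounds, put $\lambda_x=x/(1+x)$ and $\lambda_\infty=1$.

**Lemma 3.** *Let $\Theta$ consist of the hard rules of $\mathcal M$ with weight $1$, together with formulas $(\alpha_i,\lambda_{x_i})$ where $0<x_i<\infty$. Then $\Theta$ is a $k$-encoding if the following conditions hold.*

*(a) Every world that violates $\alpha_i$ has penalty at least $x_i$.*

*(b) If $T$ is a set of at most $k+1$ literals and $\mathit{pen}(T)>0$, then every model of $T$ of finite penalty violates some $\alpha_i$ with $x_i\ge\mathit{pen}(T)$.*

*Proof.* For $|T|\le k+1$, condition (a) gives $\kappa(T)\le\lambda_{\mathit{pen}(T)}$, and (b) gives the reverse inequality. MAP inference derives $\bigvee C$ from $E$ iff adding the negations of the literals of $C$ to $E$ increases $\mathit{pen}$. Possibilistic inference derives it iff this increases $\kappa$. ∎

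## 3 ENCODING TWO-VARIABLE NETWORKS

### 3.1 COUNTING TYPES

In this subsection, $\mathcal M$ is a two-variable MLN, possibly with real weights and hard rules. The *type* of a constant, or of an unordered pair of distinct constants, is the isomorphism class of the restriction of the world to it. Atoms with three or more distinct constants do not affect the cost.

Let $w_t$ be the cost of the groundings that use only a given constant of type $t$. Let $w_\sigma$ be the cost of the groundings that use both members of a given pair of type $\sigma$. Let $w_{st}$ be the least $w_\sigma$ among pair types whose members have types $s$ and $t$. For such a pair type with $w_\sigma<\infty$, put $\delta_\sigma=w_\sigma-w_{st}\ge0$.

Consider a world of finite cost with $m_t$ constants of each type $t$. Its cost is
$$Q(m)+\sum_{\text{pairs}}\delta_{\text{type of the pair}},\tag{1}$$
where, with the convention $\infty\cdot0=0$,
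$$Q(m)=\sum_tw_tm_t+\sum_{s<t}w_{st}m_sm_t+\sum_tw_{tt}\binom{m_t}2 .$$
For a vector $c$ of natural numbers, define
$$g(c)=\min\Big\{Q(m)\;\Big|\;m\text{ integer},\ m\ge c,\ \sum_tm_t=n\Big\},$$
where the minimum of the empty set is $\infty$. The least cost of a world is $g(0)$.

A *profile* $(c,b)$ assigns a natural number $c_t$ to each type of constant and a natural number $b_\sigma$ to each pair type of finite cost, with $\sum c_t\le2k+2$ and $\sum b_\sigma\le k+1$. A world *contains* the profile if, for all $t$ and $\sigma$, it has at least $c_t$ constants of type $t$ and at least $b_\sigma$ pairs of type $\sigma$. The *value* of the profile is
$$\mathit{val}(c,b)=g(c)-g(0)+\sum_\sigma b_\sigma\delta_\sigma .$$

Containment is expressed by the existence of a true grounding of a quantifier-free formula $\chi_{c,b}$ with $O(k^2)$ atoms. This formula has variables $Z_i$ for the constants and $X_i,Y_i$ for the pairs, and it prescribes their types. It also requires $X_i\ne Y_i$ and, for $i\ne j$, both $Z_i\ne Z_j$ and $\{X_i,Y_i\}\ne\{X_j,Y_j\}$. The saving comes from leaving open how the pairs overlap.

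**Transformation 1.** Take the hard rules of $\mathcal M$ with weight $1$. For every profile with $0<\mathit{val}(c,b)<\infty$, add $(\neg\chi_{c,b},\lambda_{\mathit{val}(c,b)})$.

**Proposition 1.** *For every two-variable MLN, Transformation 1 yields a $k$-encoding with $k^{O(1)}$ formulas, each with $O(k^2)$ atoms. If all finite weights are integers, the encoding has $O(k^3)$ levels. These bounds do not depend on $n$.*

The bound on the levels rests on the following lemma. Its proof adapts an optimality argument of Lokshtanov [11].

**Lemma 4.** *If all finite weights are integers, then for each $n$ the finite values of profiles form a set of size $O(k^3)$, uniformly in $n$.*

*Proof.* Replace the infinite coefficients of $Q$ by $0$. This gives a polynomial $\tilde Q(m)=\frac12m^TAm+h^Tm$, with $A$ a symmetric integer matrix and $h$ rational. It agrees with $Q$ wherever $Q$ is finite. Whether $Q(m)$ is finite depends only on the numbers $\min(m_t,2)$.

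For a set $J$ of types, let $V_J$ be the space of real vectors that vanish outside $J$ and sum to zero. Let
$$N_J=\{u\in V_J\mid u^TAu'=0\text{ for all }u'\in V_J\}.$$
Fix a basis $U_J$ of $V_J$ that consists of integer vectors and extends a basis of $N_J$. The integer linear map
$$\Lambda_J(m)=\Big(\sum_tm_t,\ (m_t)_{t\notin J},\ (u^TAm)_{u\in U_J}\Big)$$
has kernel $N_J$. Fix a rational matrix $\Gamma_J$ with $\Lambda_J\Gamma_J\Lambda_J=\Lambda_J$. Let $K$ be $2$ plus the largest absolute entry of any vector in any $U_J$. All these objects depend only on $\mathcal M$.

Now let $(c,b)$ have finite value, let $m$ attain $g(c)$, and put $J=\{t\mid m_t\ge c_t+K\}$. For $u\in U_J$, both $m+u$ and $m-u$ are admissible in the definition of $g(c)$, and $Q$ is finite at both. Since $m$ is optimal,
$$|u^T(Am+h)|\le\tfrac12u^TAu .\tag{2}$$
Hence $u^TAm=O(1)$. We also have $m_t=O(k)$ for $t\notin J$. Thus $\Lambda_J(m)=ne_1+z$, where $e_1$ is the first unit vector and $z$ is an integer vector with entries $O(k)$.

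By (2) and linearity, $u^T(Am+h)=0$ for every $u\in N_J$. Therefore $\tilde Q$ is constant on $m+N_J$. This set contains $\Gamma_J(ne_1+z)$, so
$$g(c)=\tilde Q\big(\Gamma_J(ne_1+z)\big)=\tilde Q(n\Gamma_Je_1)+n\,\ell_J(z)+q_J(z),$$
where $\ell_J$ and $q_J$ are fixed rational polynomials of degree at most one and two, respectively. Consequently,
$$\mathit{val}(c,b)=\big(\tilde Q(n\Gamma_Je_1)-g(0)\big)+n\,\ell_J(z)+\Big(q_J(z)+\sum_\sigma b_\sigma\delta_\sigma\Big).$$
The first term depends only on $J$, so it has $O(1)$ possible values. As all denominators are bounded, the second term has $O(k)$ possible values and the third has $O(k^2)$. ∎

*Proof of Proposition 1.* There are $k^{O(1)}$ profiles, and Lemma 4 bounds the number of levels. It remains to check the conditions of Lemma 3. Condition (a) follows from (1).

For (b), let $\omega$ be a model of $T$ of finite cost. Consider the literals of $T$ with at most two distinct constants. Mark their constants, and mark each pair that occurs together in one of them. Let $(c,b)$ count the types that the marked constants and pairs have in $\omega$. Then $\omega$ contains this profile, and $g(c)<\infty$.

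We now modify $\omega$. Keep the atoms over marked constants and marked pairs, as well as all atoms with three or more distinct constants. Give the unmarked constants types such that the vector of type counts attains $g(c)$. Give each unmarked pair a cheapest type compatible with its members. The new world satisfies $T$, and by (1) its penalty is $\mathit{val}(c,b)$. Hence $\mathit{val}(c,b)\ge\mathit{pen}(T)$. ∎

The rules in [9] are clauses. Much of the saving survives if we insist on clauses too.

**Corollary 1.** *On every domain, a two-variable MLN has a $k$-encoding consisting of $2^{O(\sqrt k)}$ clauses with equality.*

*Proof.* Let $\sigma(X,Y)$ be a conjunction of literals, including $X\ne Y$, that describes the pair type $\sigma$. There are at least $b_\sigma$ pairs of this type iff the relation $\sigma(X,Y)$ has at least $d$ tuples. Here $d=2b_\sigma$ if the description is symmetric, and $d=b_\sigma$ otherwise.

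A binary relation has at least $d$ tuples iff, for some partition $d=d_1+\dots+d_j$, there are distinct $X_1,\dots,X_j$ such that each $X_i$ has $d_i$ distinct successors. For a fixed partition, this condition is a conjunction of literals and inequalities. So $\neg\chi_{c,b}$ can be replaced by one clause for each choice of a partition for every $\sigma$. An integer $d$ has $2^{O(\sqrt d)}$ partitions. ∎

### 3.2 A CUBIC LOWER BOUND

**Proposition 2.** *There is an integral two-variable MLN with only unary predicates such that, for $k\ge6$ and $n\ge k^2$, every $k$-complete theory has at least $4\lfloor k/6\rfloor^3$ levels.*

*Proof.* The predicates are $\mathit{mark}$, $\mathit{sign}$ and $P_1,\dots,P_5$. Let $m$ and $q$ be the numbers of constants that satisfy $\mathit{mark}$ and $\mathit{sign}$. Let $i,i',j,j',l$ be the numbers of marked constants that satisfy $P_1,\dots,P_5$, respectively. Put
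$$H=2mj+j+j'+l-2l(j-j'),\qquad W=H+n(2i-2i'-1).$$
Each monomial of $W$ counts the groundings of a formula over one or two variables. Define $W^{\pm}$ like $W$, except that a grounding counts as $-1$ instead of $1$ when its first constant falsifies $\mathit{sign}$.

Then $\Psi=2n(i+i')+W^\pm$ is a two-variable cost. So there is a fixed integer $K$ such that changing the atoms of one constant changes $\Psi$ by at most $Kn$. We apply Lemma 1 to
$$\Phi=\Psi+Knm+2Kq(n-q).$$

Fix $\mu=\lfloor k/6\rfloor$ constants. We use evidence sets $E$ that mark these constants and give the truth values of $P_1,\dots,P_5$ on them. In any model of $E$, we can make $\mathit{sign}$ uniform without increasing $\Phi$, because $2q(n-q)\ge n\min(q,n-q)$. We can then unmark all other constants, again without increasing $\Phi$. Either uniform sign is allowed, so the least cost of a model of $E$ is
$$Kn\mu+2n(i+i')-|W|,$$
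where $m=\mu$ and the other counts are those prescribed by $E$. For $0\le H\le n$, this equals, up to a common additive constant,
$$2n(i+i')+H\ \text{ if }i=i',\qquad 2n(i+i')-H\ \text{ if }i=i'+1.\tag{3}$$

Changing the sign of one evidence literal changes one count by one. Starting from $j=j'=l=0$, a *forward pass* repeats the following $\mu$ times: raise $l$ to $\mu$ in unit steps, increment $j$, lower $l$ to $0$ in unit steps, and increment $j'$. Since
$$H=2(\mu+1)j+l\ \text{ if }j=j',\qquad H=2(\mu+1)j-1-l\ \text{ if }j=j'+1,$$
each step increases $H$ by exactly one. The pass ends at $H=2\mu(\mu+1)<n$.

Now start with all five counts at zero, and repeat the following $\mu$ times: make a forward pass, increment $i$, retrace the pass backwards, and increment $i'$. By (3), each step within a pass increases the penalty by one. Each increment of $i$ or $i'$ increases it by at least $2n-2H>0$. There are more than $4\mu^3$ steps, and Lemma 2 applies. ∎

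## 4 ENCODING GENERAL NETWORKS

### 4.1 COUNTING EVIDENCE SETS

**Lemma 5.** *Fix $r\ge2$ and a finite set of predicates. Up to renaming of constants, there are at most $2^{O(k)}B_r(k)$ sets of at most $k+1$ literals in which each literal has at most $r$ distinct constants.*

Apart from the hard rules, the lifted transformation of [9] produces at most one formula for each isomorphism class of evidence sets $E$, and at most one for each class of pairs $(E,x)$ with $x$ a literal. If all arities are at most $r$, it therefore produces at most $2^{O(k)}B_r(k)$ formulas. The number of levels can be bounded without any assumption on arities.

**Proposition 3.** *An integral $v$-variable MLN has $L(\mathcal M,k)=O(k)$ if $v=1$, and $L(\mathcal M,k)\le2^{O(k)}B_{v-1}(k)$ if $v\ge3$.*

*Proof.* Take the formulas $(\neg\bigwedge T,\lambda_{\mathit{pen}(T)})$ for all consistent $T$ with $|T|\le k+1$ and $\mathit{pen}(T)>0$. By Lemma 3, they form a $k$-encoding.

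Let $T'$ consist of the literals of $T$ with fewer than $v$ distinct constants. An atom with at least $v$ distinct constants occurs in $O(1)$ groundings. Hence $\mathit{pen}(T)-\mathit{pen}(T')$ is an integer between $0$ and $O(k)$. Moreover, $\mathit{pen}(T')$ depends only on the isomorphism class of $T'$. For $v=1$ the set $T'$ is empty, and for $v\ge3$ we apply Lemma 5. ∎

The rest of this section proves the matching lower bound.

**Proposition 4.** *For every $r\ge2$ there are a constant $\gamma$ and an $(r+1)$-variable MLN $\mathcal M_r$ with the following properties. It consists of equality-free clauses with positive integer weights, over predicates of arity at most $r$. For all large $k$ and all $n\ge k^{\gamma k}$, every $k$-complete theory for it has at least $2^{-O(k)}B_r(k)$ levels.*

We first show that the penalties of a fixed network can follow any computable function. We then choose a function that gives a long chain for Lemma 2.

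### 4.2 COMPUTING WITH SOFT RULES

Fix $r\ge2$ and a finite set $\Sigma$ of predicates of arity at most $r$. A *database* is a non-empty finite set of ground $\Sigma$-atoms. The *$\Sigma$-part* of a world is its set of true $\Sigma$-atoms. Let $\rho$ be a partial computable function from databases to $\mathbb N$ that is invariant under renaming constants. We put $\rho(G)=\infty$ where it is undefined.

We compute $\rho$ on a deterministic counter machine. The input is a number $b$ and a database $G$ over $\{0,\dots,b-1\}$. The counters start at zero. The machine can increment a counter, decrement it if it is positive, and test whether it is zero or less than $b$. It can also test whether $G$ contains an atom whose arguments are given by counters. It halts iff $\rho(G)<\infty$, and then its first counter holds $\rho(G)$.

Such a machine exists by the standard simulation of Turing machines, in which work space $S$ becomes counter values of size $2^{O(S)}$ [6, 12]. A halting run never repeats a configuration, so it takes $(b\,2^S)^{O(1)}$ steps. For $\rho(G)<\infty$, number the constants of $G$ in some fixed way, and let $\tau(G)$ be their number plus the running time on this input.

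**Proposition 5.** *There is an integral $(r+1)$-variable MLN, over predicates of arity at most $r$ that include $\Sigma$, such that the following holds for all $n\ge7$ and all databases $G$ over $\Delta$.*

*(a) Every world with $\Sigma$-part $G$ has penalty at least $\min(\rho(G),\sqrt n/2)$.*

*(b) If $\rho(G)<\infty$ and $n\ge4\tau(G)^2$, then some world with $\Sigma$-part $G$ has penalty $\rho(G)$.*

We begin by describing the machine with hard constraints.

**Lemma 6.** *There is a relational sentence $\psi$ over predicates of arity at most $r$, including $\Sigma$ and a unary predicate $\mathit{out}$, with the following properties.*

*(i) It is the conjunction of $\forall x\,\forall x_1\dots\forall x_r\,\alpha$, where $\alpha$ is quantifier-free, and of statements that certain binary predicates $F_f$ are graphs of total functions.*

*(ii) Every finite model whose $\Sigma$-part is a database $G$ satisfies $|\mathit{out}|=\rho(G)$.*

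*(iii) If $\rho(G)<\infty$, there is a model of size $\tau(G)$ with $\Sigma$-part $G$.*

*Proof.* We first allow unary function symbols $\mathit{first}$, $\mathit{last}$ and $s$, and a symbol $c_i$ for each counter. We also use a binary predicate $<$, a unary predicate $\mathit{in}$, and a unary predicate for each state. Take the universal closures of the following statements.

- The relation $<$ is a strict linear order, $\mathit{first}(x)\le y\le\mathit{last}(x)$, and $x<y$ implies $x<s(x)\le y$.
- The set $\mathit{in}$ is an initial segment that contains the arguments of all true $\Sigma$-atoms.
- Exactly one state holds at $x$. The initial state holds at $\mathit{first}(x)$, the halting state holds at $\mathit{last}(x)$, and $c_i(\mathit{first}(x))=\mathit{first}(x)$.
- If $x<\mathit{last}(x)$, the state and counters at $s(x)$ result from those at $x$ by one instruction. The halting state changes nothing. For instance, an increment is written $c_i(s(x))=s(c_i(x))$, and the input tests are written $\mathit{in}(c_i(x))$ and $P(c_{i_1}(x),c_{i_2}(x),\dots)$.
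- $\mathit{out}(x)$ holds iff $x<c_1(\mathit{last}(x))$.

Each statement is quantifier-free and has at most $\max(3,r)\le r+1$ variables. Identify a finite model with an initial segment of $\mathbb N$. A counter is at most $x$ at time $x$, so no increment overflows. By induction on $x$, the model describes the run on its $\Sigma$-part with $b=|\mathit{in}|$, and this run halts. Conversely, a halting run gives a model of size $\tau(G)$. This proves (ii) and (iii).

To remove the function symbols, introduce a predicate $F_f$ for the graph of each function $f$. Suppose that an atom $P(\dots,f(\theta),\dots)$ remains, where $\theta$ is a term and $P$ may be equality. Replace it by $P'(\dots,\theta,\dots)$ for a new predicate $P'$, and add the axiom
$$F_f(x,y)\rightarrow\big(P'(\dots,x,\dots)\leftrightarrow P(\dots,y,\dots)\big),$$
with distinct further variables in the other positions. This axiom has at most $r+1$ variables and no function symbols. Each replacement removes one occurrence of a function symbol and preserves (ii) and (iii). ∎

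No fixed finite weight can enforce $\psi$ directly, since a single violation could corrupt the run and save an unbounded amount. We therefore impose $\psi$ only on a small subset $D$ of the domain. Each element of $D$ is checked by about $\sqrt n$ representatives, so a violation has to be paid for about $\sqrt n$ times.

*Proof of Proposition 5.* Introduce unary predicates $D$ and $A$, and a binary predicate $\mathit{rep}$. Define the *error* of an element $x$ as
$$\begin{aligned}e(x)={}&\#\{(x_1,\dots,x_r)\mid D(x)\wedge D(x_1)\wedge\dots\wedge D(x_r)\wedge\neg\alpha\}\\&+[D(x)]\sum_f\big(\#\{y\mid D(y)\wedge F_f(x,y)\}-1\big)^2,\end{aligned}$$
where $[D(x)]$ is the truth value of $D(x)$. If $D\ne\emptyset$, the restriction of the world to $D$ satisfies $\psi$ iff all errors are zero.

Consider each atom $\beta(x,\bar y)$ of this expression that contains $x$, including equalities, where $\bar y$ lists its other variables. There are at most $r-1$ of these. Introduce a new predicate $\beta^*(t,\bar y)$. Let $e^*(t)$ be obtained from $e(x)$ by replacing every such $\beta(x,\bar y)$ by $\beta^*(t,\bar y)$. With $a=|A|$, define
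$$\begin{aligned}
\Phi_0&=a^3-3na,\\
\Phi_1&=\textstyle\sum_{x\in D}\big(\#\{t\mid\mathit{rep}(x,t)\}-a\big)^2,\\
\Phi_2&=\textstyle\sum_\beta\#\{(x,t,\bar y)\mid\mathit{rep}(x,t)\wedge\neg(\beta(x,\bar y)\leftrightarrow\beta^*(t,\bar y))\},\\
\Phi_3&=\textstyle\sum_te^*(t),\\
\Phi_4&=n\cdot\#\{\text{true $\Sigma$-atoms with an argument outside }D\},\\
\Phi_5&=|\mathit{out}| .
\end{aligned}$$
Expanding the squares shows that each $\Phi_i$ is an $(r+1)$-variable cost, since $r+1\ge3$. We apply Lemma 1 to their sum.

The terms $\Phi_1,\dots,\Phi_5$ are non-negative, and they vanish if all predicates other than $A$ are empty. Hence
$$\mathit{pen}=(\Phi_0-\min\Phi_0)+\Phi_1+\dots+\Phi_5 .$$
Write $\nu=\sqrt n$. Then $\Phi_0+2\nu^3=(a-\nu)^2(a+2\nu)$. This is at most $3\nu$ for $a=\lfloor\nu\rfloor$, at least $\nu^3/2$ for $a\le\nu/2$, and increasing for $a\ge\nu$. So $\Phi_0$ has a minimiser $a_0\le\lceil\nu\rceil\le2\nu$. Furthermore, since $n\ge7$,
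$$a\le\nu/2\quad\text{implies}\quad\Phi_0-\min\Phi_0\ge\nu^3/2-3\nu\ge\nu/2 .\tag{4}$$

(a) Consider a world with $\Sigma$-part $G$ and penalty less than $\nu/2$. Then $a>\nu/2$ by (4). Also $\Phi_4=0$, so $D$ contains all constants of $G$.

Suppose that $e(x)>0$ for some $x$, which then belongs to $D$. Let $d$ be the number of $t$ with $\mathit{rep}(x,t)$. For each such $t$, either a tuple starting with $(x,t)$ is counted in $\Phi_2$, or $e^*(t)=e(x)\ge1$. Therefore
$$\Phi_1+\Phi_2+\Phi_3\ \ge\ (d-a)^2+d\ \ge\ a\ >\ \nu/2,$$
a contradiction. So the restriction to $D$ is a model of $\psi$, and Lemma 6(ii) gives $\Phi_5\ge\rho(G)$.

(b) Place the model from Lemma 6(iii) on a set $D\subseteq\Delta$, and make all other atoms over its predicates false. Let $|A|=a_0$. As $|D|\,a_0\le(\nu/2)(2\nu)=n$, we can choose disjoint sets of $a_0$ representatives for the elements of $D$. Let $\mathit{rep}$ record exactly this choice.

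If $t$ represents $x$, give each $\beta^*(t,\bar y)$ the truth value of $\beta(x,\bar y)$. Then $e^*(t)=e(x)=0$. For all other $t$, make the starred atoms false. In particular $D^*(t)$ is false, so again $e^*(t)=0$. Now $\Phi_0$ is minimal, $\Phi_1=\dots=\Phi_4=0$, and $\Phi_5=\rho(G)$. ∎

### 4.3 A LONG CHAIN OF EVIDENCE SETS

Let $\Sigma$ consist of a binary predicate $S$ and an $r$-ary predicate $R$. We spend about $k/\log k$ literals on a path that removes all symmetries. The remaining literals hold a sliding window of a long word, as in a construction of Criado and Santos [4].

For even $k$, put
$$m=\left\lceil\frac{k}{\lfloor\log k\rfloor}\right\rceil,\qquad p=k-m+1,\qquad q=\left\lfloor\frac{m^r}{2p}\right\rfloor,\qquad N=q^p .$$
We consider only $k\ge k_0$, where $k_0$ is fixed so that $p,q\ge2$ from there on. Take constants $a_1,\dots,a_m$, and let $\Pi=\{S(a_j,a_{j+1})\mid 1\le j<m\}$.

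Let $u_0u_1u_2\dots$ be the concatenation of the numerals $0,1,\dots,q^p-1$. Each numeral is written in base $q$ with $p$ digits, most significant first. This word has length $pq^p>N+p$.

Number the $R$-atoms over $a_1,\dots,a_m$ lexicographically from zero, and let $e_j$ be the atom with number $(j\bmod2p)\,q+u_j$. Thus $e_j$ determines both $j\bmod 2p$ and $u_j$. Define
$$G_i=\Pi\cup\{e_i,\dots,e_{i+p}\}\quad(0\le i\le N),\qquad H_i=\Pi\cup\{e_i,\dots,e_{i+p-1}\}\quad(1\le i\le N).$$
Any $p+2\le2p$ consecutive atoms $e_j$ are distinct. Hence $|H_i|=k$, $|G_i|=k+1$, and
$$G_{i-1}=H_i\cup\{e_{i-1}\},\qquad G_i=H_i\cup\{e_{i+p}\},\qquad e_{i+p}\notin G_{i-1}.\tag{5}$$

**Lemma 7.** *If a database $G\supseteq H_i$ is isomorphic to $G_j$, then $G=G_j$ and $j\in\{i-1,i\}$. In particular, $G_0,\dots,G_N$ are pairwise non-isomorphic.*

*Proof.* The database $G$ has exactly $m-1$ $S$-atoms, so these are the atoms of $\Pi$. A directed path has no non-trivial automorphism. Hence the isomorphism fixes $a_1,\dots,a_m$, and $G=G_j$.

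Modulo $2p$, the residues $i,\dots,i+p-1$ lie among $j,\dots,j+p$. The latter form a proper arc of the cycle. So for $j'=j$ or $j'=j+1$ we have $i\equiv j'\pmod{2p}$, and the windows of length $p$ that start at positions $i$ and $j'$ of the word are equal.

We claim that a window starting at position $tp+s$, with $0\le s<p$, determines $t$ once $s$ is known. For $s=0$, the window is the numeral $t$. Otherwise it consists of the last $p-s$ digits of $t$, followed by the first $s$ digits of $t+1$. The former determine the last $p-s$ digits of $t+1$, which proves the claim. Thus $i=j'$.

Finally, if $G_i$ were isomorphic to $G_j$ with $j<i$, we would obtain $G_i=G_{i-1}$, contradicting (5). ∎

*Proof of Proposition 4.* Put $\rho(G)=k^{rk}+i$ if $G$ is isomorphic to the database $G_i$ constructed for an even $k\ge k_0$. Put $\rho(G)=\infty$ otherwise. This is well defined, by Lemma 7 and because $k=|G|-1$. The function is computable, and a single function serves for all $k$. Let $\mathcal M_r$ be the network from Proposition 5, in the clausal form given by Lemma 1.

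To compute $\rho$, we count the atoms, read off the path, and compare the input with $G_0,\dots,G_N$ in turn. Since $N\le k^{rk}$, this takes space $O(k\log k)$ on input $G_i$. So $\tau(G_i)\le k^{O(k)}$. We can therefore choose $\gamma$ such that $n\ge k^{\gamma k}$ implies $n\ge4\tau(G_i)^2$ and $\sqrt n/2>\rho(G_i)$ for all $i$.

Now consider the databases of finite $\rho$-value that contain $H_i$.

- Those constructed for a smaller even number have at most $k-1$ atoms, so they cannot contain $H_i$.
- Those constructed for a larger even number have $\rho$-value greater than $2k^{rk}\ge\rho(G_N)$.
- Among those constructed for $k$, Lemma 7 leaves only $G_{i-1}$ and $G_i$.

Hence $G_{i-1}$ is the unique minimiser of $\rho$ among the databases that contain $H_i$. By Proposition 5, every most probable model of $H_i$ has $\Sigma$-part $G_{i-1}$. By (5),
$$(\mathcal M_r,H_i)\vdash_{MAP}e_{i-1}\wedge\neg e_{i+p}.$$
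Lemma 2, applied to $G_0,\dots,G_N$, shows that at least $N$ levels are needed.

It remains to estimate $N$. We have $q\ge m^r/(4p)\ge k^{r-1}/(4\log^rk)$ and $q^m\le k^{rm}=2^{O(k)}$. Thus
$$N\ge q^k/q^m\ge2^{-O(k)}B_r(k).$$
For odd $k$ we use the bound for $k-1$, which loses only a further factor $2^{O(k)}$. ∎

**Corollary 2.** *For $\mathcal M_r$, large $k$ and $n\ge k^{\gamma k}$, the number of formulas produced by the lifted transformation of [9] is at most $2^{O(k)}$ times the number of formulas of any $k$-complete theory.*

This follows from Proposition 4 and the count after Lemma 5. A domain of size $k^{\Omega(k)}$ is necessary in Proposition 4. Indeed, the penalties of an integral $v$-variable MLN are integers of size $O(n^v)$, so the encoding in the proof of Proposition 3 has $O(n^v)$ levels.

*Proof of Theorem 1.* The upper bounds are Propositions 1 and 3. The lower bounds for $v\ge2$ are Propositions 2 and 4. For $v=1$, take the MLN $1:\neg P(X)$. Start from the evidence $\{\neg P(a_1),\dots,\neg P(a_k)\}$, change the signs one at a time, and apply Lemma 2. ∎

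## 5 ILLUSTRATIVE EXAMPLES

We first return to the MLN $1:\neg f(X,Y)$ from Example 1. The penalty of a consistent set of literals is its number of positive literals. For $j=1,\dots,k+1$, give weight $\lambda_j$ to the formula stating that $f$ does not hold for $j$ distinct pairs. By Lemma 3, these formulas form a $k$-encoding.

Now let $n\ge2k$. Consider any $k$-encoding in the format of the lifted transformation, that is, with constant-free clauses over $f$ whose variables must take distinct values. For a set $G$ of at most $k$ atoms, let $\omega_G$ be the world in which exactly these atoms hold. MAP inference derives every literal of $\omega_G$ from $G$, so $\omega_G$ is the only $\kappa$-minimal model of $G$. It follows that $\kappa(\omega_{G'})<\kappa(\omega_G)$ whenever $G'\subsetneq G$.

For $|G|=k$, take a ground clause of weight $\kappa(\omega_G)$ that $\omega_G$ violates. Its negated $f$-atoms form a set $G'\subseteq G$. The world $\omega_{G'}$ also violates the clause, so $G'=G$. A clause can therefore serve only one isomorphism class of graphs $G$. With $m=\lceil k/\log k\rceil$ and $k$ large, there are at least
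$$\binom{m^2}{k}\Big/\,m!\ \ge\ 2^{-O(k)}B_2(k)$$
such classes. Comparing with Corollary 1, we see that this superexponential growth is caused by requiring all variables of a clause to be distinct.

Our second example is the smokers network from [9]. Two hard rules make friendship $f$ symmetric and irreflexive. The soft rules are $s(X)\wedge f(X,Y)\rightarrow s(Y)$ and $s(X)\rightarrow c(X)$, both of weight $10$. Call $(X,Y)$ an *exception* if
$$s(X)\wedge\big((f(X,Y)\wedge\neg s(Y))\vee(X=Y\wedge\neg c(X))\big).$$
A world that satisfies the hard rules has a penalty of ten times its number of exceptions.

Every set $T$ of finite penalty has a model with at most $|T|$ exceptions. To obtain one, keep only the friendships that $T$ requires, and make $c$ true wherever $T$ allows. Now take the two hard rules and, for $j=1,\dots,k+1$, the statement "there are fewer than $j$ exceptions" with weight $\lambda_{10j}$. By Lemma 3, these $k+3$ formulas form a $k$-encoding on every domain.

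## 6 RELATED WORK

The closest work is [9], which introduced the encodings studied here. It observes that exponential size cannot be avoided for unrestricted evidence, but gives no lower bound for bounded evidence or for the lifted transformation. The same authors later learned approximate encodings of propositional MLNs from examples [10].

Coste-Marquis et al. [3] compare the succinctness of propositional preference languages, including weighted and stratified bases. There, the whole order on worlds has to be preserved, so each distinct penalty needs its own rank. A $k$-encoding may merge and reorder penalties, which is why our lower bounds need chains of queries. The principle behind Lemma 2 is familiar from local search: Kaznatcheev et al. [8] bound the length of an ascent by the span of any sign-equivalent objective function. We are not aware of earlier lower bounds for possibilistic encodings of a fixed first-order network.

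A boundary between two and three variables is well known for the time complexity of weighted model counting [2, 15], and the decomposition into types comes from that literature. Lifted MAP inference was formulated as integer polynomial programming by Sarkhel et al. [14]. Inequality (2), and the description of optimal solutions by finitely many linear maps, follow Lokshtanov [11]. Lemma 4 uses them to count optimal values.

Describing computations by finite models, as in Lemma 6, goes back to Trakhtenbrot. Jaeger [7] and Beame et al. [2] use such descriptions to prove that lifted inference is hard. What Proposition 5 adds is that the description can be enforced in the most probable worlds with fixed finite weights and no additional variables.

The cyclically coloured windows of Section 4.3 are due to Criado and Santos [4], who build simplicial complexes of large diameter from linear recurrences. We use the word of consecutive numerals instead, whose window property is known from the study of perfect necklaces [1]. For graphs, estimates like Lemma 5 go back to Lupanov.

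## 7 CONCLUSIONS

For integral, quantifier-free and constant-free MLNs, the worst-case number of certainty levels is governed by the number of variables per formula. It is linear in $k$ for one variable and cubic for two. From three variables on, there are fixed networks for which, on large domains, no exact encoding improves on the number of formulas of the lifted transformation by more than a factor $2^{O(k)}$.

Two questions remain open. For two-variable networks with irrational weights, we have a polynomial bound but do not know whether it is cubic. Also, $\mathcal M_r$ was built for the purpose of the proof, and we do not know whether a familiar three-variable network, such as soft transitivity, needs superpolynomially many levels.

## References

[1] N. Álvarez, V. Becher, P. Ferrari and S. Yuhjtman. Perfect necklaces. *Advances in Applied Mathematics*, 80, 2016.

[2] P. Beame, G. Van den Broeck, E. Gribkoff and D. Suciu. Symmetric weighted first-order model counting. In *Proc. PODS*, 2015.

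[3] S. Coste-Marquis, J. Lang, P. Liberatore and P. Marquis. Expressive power and succinctness of propositional languages for preference representation. In *Proc. KR*, 2004.

[4] F. Criado and F. Santos. The maximum diameter of pure simplicial complexes and pseudo-manifolds. arXiv:1603.06238.

[5] D. Dubois, J. Lang and H. Prade. Possibilistic logic. In *Handbook of Logic in Artificial Intelligence and Logic Programming*, volume 3, 1994.

[6] P. Fischer, A. Meyer and A. Rosenberg. Counter machines and counter languages. *Mathematical Systems Theory*, 2, 1968.

[7] M. Jaeger. Lower complexity bounds for lifted inference. arXiv:1204.3255.

[8] A. Kaznatcheev, D. Cohen and P. Jeavons. Representing fitness landscapes by valued constraints to understand the complexity of local search. arXiv:1907.01218.

[9] O. Kuželka, J. Davis and S. Schockaert. Encoding Markov logic networks in possibilistic logic. In *Proc. UAI*, 2015. arXiv:1506.01432.

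[10] O. Kuželka, J. Davis and S. Schockaert. Learning possibilistic logic theories from default rules. In *Proc. IJCAI*, 2016. arXiv:1604.05273.

[11] D. Lokshtanov. Parameterized integer quadratic programming: variables and coefficients. arXiv:1511.00310.

[12] M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[13] M. Richardson and P. Domingos. Markov logic networks. *Machine Learning*, 62, 2006.

[14] S. Sarkhel, D. Venugopal, P. Singla and V. Gogate. An integer polynomial programming based framework for lifted MAP inference. In *Proc. NIPS*, 2014.

[15] G. Van den Broeck. On the completeness of first-order knowledge compilation for lifted probabilistic inference. In *Proc. NIPS*, 2011.

## A PROOFS

*Proof of Lemma 1.* Suppose that $F$ contains an equality $x=y$ between distinct variables. Let $F_\top$ and $F_\bot$ result from replacing it by true and by false. Then
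$$\#F=\#F_\bot-\#F_\bot[y:=x]+\#F_\top[y:=x],$$
where $y$ is dropped from the list of variables in the last two counts. Repeating this, and replacing $x=x$ by true, removes all equalities.

For a count over $j$ variables we have $-\#F=\#\neg F-n^j$. So we can make all coefficients positive, at the price of a term that depends only on $n$.

Finally, write each $F$ as a disjoint disjunction of conjunctions of literals, over a set of atoms in which every listed variable occurs. The count of each conjunction is the number of violated groundings of a clause. Give that clause the corresponding coefficient as its weight, adding the weights of repeated clauses. ∎

*Proof of Lemma 5.* A literal is determined by its *shape* and its list of at most $r$ distinct constants. The shape consists of the predicate, the sign and the pattern of equal arguments. Let $h$ be the number of shapes. The *incidence graph* of a set of literals joins each literal to its constants.

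We first count the sets with $j$ literals, $m\le rj$ constants and a connected incidence graph. Take a spanning tree, and delete those leaves that are literals. What remains is a tree with $m$ constants and $t$ literals. Each of these literals has degree at least two, so $t<m$.

Label each literal of the tree with its shape, and each edge with the corresponding position in the literal's list. Up to isomorphism there are $2^{O(j)}$ such labelled trees, for all $m$ and $t$ together. Fix one of them, with a naming of its constants.

The tree has $m+t-1$ edges, so at most $rt-(m+t-1)$ list positions of its literals remain to be filled. The other $j-t$ literals form a subset of at most $hm^r$ candidates. The number of completions is therefore at most
$$m^{rt-m-t+1}\,\frac{(hm^r)^{j-t}}{(j-t)!}\ \le\ 2^{O(j)}\,\frac{m^{rj-m}}{j!},$$
where we used $m^t(j-t)!\ge t!\,(j-t)!\ge j!/2^j$.

Put $s=rj$. We claim that $m^{s-m}\le2^{O(s)}(s/\log s)^s$. This is clear if $s<16$ or $m\le s/\log s$. Otherwise write $m=ys/\log s$ with $y>1$. Then $m\ge\sqrt s$, so $m^m\ge2^{ys/2}$ and
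$$m^{s-m}\le(s/\log s)^s\,\big(y\,2^{-y/2}\big)^s\le2^s(s/\log s)^s .$$

Hence there are at most $\big(O(j^{r-1}/\log^r(rj))\big)^j$ connected classes with $j$ literals. The function $j^{r-1}/\log^r(rj)$ is eventually increasing and unbounded. So for $j\le k+1$ this count is at most $M^j$, for some $M=O(k^{r-1}/\log^rk)$ with $M\ge1$.

An arbitrary set of at most $k+1$ literals is determined, up to renaming, by a list of its connected components. There are at most $2^{k+1}$ lists of component sizes. The total number of classes is thus at most $(2M)^{k+1}\le2^{O(k)}B_r(k)$. ∎
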